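# Independent Summands in the Conditioned Pitman–Yor Frequency Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pitman–Yor sampling formula with $0<\alpha<1$, condition on the number of blocks and count the blocks whose sizes lie in a given interval. We determine when this count is a sum of independent Bernoulli variables for every sample size and every number of blocks. For the number of singletons this happens if and only if $\alpha\le 1/3$ or $\alpha=1/2$. Apart from the complementary count and the total count, it happens for no other interval, whatever the value of $\alpha$. If the summands may take the values $0,1,2$, the condition for singletons becomes $\alpha\le 2/3$. In that range we obtain a conditional Berry–Esseen bound with an absolute constant, valid for all sample sizes and numbers of blocks.

**Keywords:** Pitman–Yor sampling formula; frequency spectrum; Gibbs partitions; singletons; real zeros; stable polynomials; negative dependence.

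## 1 Introduction

Let $M_{jn}$ be the number of blocks of size $j$ in a random partition of $\{1,\dots,n\}$, and let $K_n=\sum_jM_{jn}$. The partition is of Gibbs type if
$$
\mathbb P(M_{jn}=m_j,\ 1\le j\le n;\ K_n=k)=C_{nk}\prod_{j=1}^n\frac{q_j^{m_j}}{m_j!}\tag{1.1}
$$
whenever $\sum_j m_j=k$ and $\sum_j jm_j=n$, where the $q_j$ and $C_{nk}$ are positive. For an interval $I\subset\mathbb N$ put $S_n^I=\sum_{j\in I}M_{jn}$.

Maller and Shemehsavar [10] study these counts in the Pitman–Yor model, given $K_n=\lfloor xn^\alpha\rfloor$. For intervals with endpoints proportional to $n$, they express the limit law as a Fourier integral of Poisson probabilities with a complex mean. They also rederive the conditional asymptotic normality of $M_{1n}$, first proved in [9]. Both results resemble the behaviour of a count of independent events, although the block sizes are tied by two constraints. We ask whether the resemblance is exact:

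*Given $K_n=k$, is $S_n^I$ a sum of independent Bernoulli variables?*

Say that a random variable is of class $\mathcal B_1$ if it is distributed as a finite sum of independent $\{0,1\}$-valued variables. Define $\mathcal B_2$ in the same way with values in $\{0,1,2\}$. For $0<\vartheta\le\pi$ let
$$\mathcal S(\vartheta)=\{z\ne0:\ |\arg z|<\vartheta\}.$$
Suppose $X$ takes values in $\{0,\dots,k\}$, and factor its probability generating function (pgf) over the reals. This shows that $X$ is of class $\mathcal B_1$ exactly when the pgf has no zero in $\mathcal S(\pi)$, that is, has only real zeros. It is of class $\mathcal B_2$ exactly when the pgf has no zero in $\mathcal S(\pi/2)$. The pgfs of $X$ and $k-X$ have the same zero-free sectors, so $I$ may always be replaced by its complement.

Section 2 gives a reduction valid for all Gibbs-type partitions, and Section 3 answers the question for the Pitman–Yor model. The theorems are proved in Section 4 and the lemmas in the Appendix.

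## 2 Gibbs-Type Partitions

Write $[w^n]$ for coefficient extraction and $D=\mathrm d/\mathrm dx$. Put $r=n-k$, and define
$$
b(w)=\sum_{j\ge1}q_{j+1}w^j,\qquad V_r(z)=[w^r]\,e^{zb(w)}=\sum_{\ell=1}^r v_{r\ell}z^\ell,\quad r\ge1.\tag{2.1}
$$
The coefficients $v_{r\ell}=[w^r]b(w)^\ell/\ell!$ are positive. The one polynomial $V_r$ governs the singletons for all $k$. (When $r=0$ we have $M_{1n}=k$, and there is nothing to prove.)

**Theorem 2.1.** *Assume (1.1) and fix $r\ge1$. For $k\ge1$ and $n=k+r$,*
$$
\mathbb E(z^{M_{1n}}\mid K_n=k)\ \propto\ \big(V_r(D)x^k\big)\big|_{x=q_1z}.\tag{2.2}
$$
*If this pgf has no zero in $\mathcal S(\vartheta)$ for any $k$, then neither has $V_r$. The converse holds for $\vartheta=\pi$ and for $\vartheta=\pi/2$.*

## 3 The Pitman–Yor Model

The sampling formula with parameters $0<\alpha<1$ and $\theta>-\alpha$ (see [12], [13]) has the form (1.1) with
$$
q_j=\frac{\alpha\,\Gamma(j-\alpha)}{j!\,\Gamma(1-\alpha)},\qquad Q(w):=\sum_{j\ge1}q_jw^j=1-(1-w)^\alpha.\tag{3.1}
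$$
Conditioning on $K_n$ removes $C_{nk}$, and with it $\theta$. The results below therefore hold for every model (1.1) with the weights (3.1).

**Theorem 3.1.** *Let $0<\alpha<1$, and consider the law of $M_{1n}$ given $K_n=k$.*

*(i) It is of class $\mathcal B_1$ for all $1\le k\le n$ if and only if $\alpha\le1/3$ or $\alpha=1/2$.*

*(ii) It is of class $\mathcal B_2$ for all $1\le k\le n$ if and only if $\alpha\le2/3$.*

*(iii) If $\alpha>1/3$, $\alpha\ne1/2$ and $\frac32\pi(1-\alpha)<\vartheta\le\pi$, then for some $n$ and $k$ its pgf has a zero in $\mathcal S(\vartheta)$.*

The next theorem completes the classification of intervals.

**Theorem 3.2.** *Let $0<\alpha<1$, and let $I$ be a nonempty interval of $\mathbb N$ other than $\mathbb N$, $\{1\}$ and $\{2,3,\dots\}$. Then for some $n$ and $k$ the law of $S_n^I$ given $K_n=k$ is not of class $\mathcal B_1$.*

*More precisely, suppose that $I$ or its complement is $\{m,m+1,\dots\}$ with $m\ge3$. Then for every $\vartheta\in(\pi(1-\alpha),\pi]$, one of the conditional pgfs has a zero in $\mathcal S(\vartheta)$. In particular, for these intervals $\mathcal B_2$ also fails for some $n$ and $k$ when $\alpha>1/2$.*

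The positive parts of Theorem 3.1 give bounds that need no relation between $k$ and $n$. Let $\Phi$ be the standard normal distribution function.

**Corollary 3.1.** *Let $0<\alpha\le2/3$ and $1\le k\le n$. Let $\mu$ and $s^2$ be the mean and variance of $M_{1n}$ given $K_n=k$, and assume $s>0$. Then*
$$
\sup_{t\in\mathbb R}\big|\mathbb P(M_{1n}\le\mu+ts\mid K_n=k)-\Phi(t)\big|\le\frac{1.12}{s},\tag{3.2}
$$
*and, for $t>0$,*
$$\mathbb P(|M_{1n}-\mu|\ge t\mid K_n=k)\le2\exp\Big(-\frac{t^2}{2s^2+4t/3}\Big).$$
*When $k=\lfloor xn^\alpha\rfloor$ with $x>0$ fixed, the bound (3.2) is $O(n^{-\alpha/2})$.*

Since $M_{1n}$ is integer-valued, the order $1/s$ in (3.2) cannot be improved for large $s$.

For the second corollary, let $\xi_i$ be the indicator that $\{i\}$ is a block of the exchangeable Pitman–Yor partition. A random $0$–$1$ vector is *strongly Rayleigh* if its multivariate pgf does not vanish when all arguments lie in the open upper half-plane.

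**Corollary 3.2.** *Let $0<\alpha<1$. The vector $(\xi_1,\dots,\xi_n)$, given $K_n=k$, is strongly Rayleigh for all $1\le k\le n$ if and only if $\alpha\le1/3$ or $\alpha=1/2$. For these $\alpha$ it is negatively associated.*

Deducing normal approximation from real zeros goes back to Harper [6]; see [11] for a survey, and [15] for empty cells in occupancy problems. The closest algebraic result we know is Theorem 1.6 of Deb and Sokal [3]. It says that the second-order Stirling cycle polynomials have real, interlacing zeros. These are the case $\alpha=0$ of the polynomials $W_r$ in (4.7) below, and their theorem leads to the Ewens analogue of Theorem 3.1(i). For $\alpha>0$ the recurrence loses the signs that the interlacing argument needs, and we argue analytically instead.

The obstruction in Theorem 3.1(iii) comes from the Mittag-Leffler density, which is a Wright function. Luchko [8] located the zeros of large modulus of Wright functions, and the values $1/3$ and $1/2$ appear in his results. Such asymptotics give necessary conditions only. Our main task is to show that they are sufficient at every finite $n$ and $k$.

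The conditional limit theorems in [9] and [10] concern $k=\lfloor xn^\alpha\rfloor$ and give no rate. For unconditional results, see the Berry–Esseen theorem for $K_n$ in [4] and the Gaussian limit for the self-normalised spectrum in [1].

**Remarks.** (i) The conditioning is essential. Without it, $M_{1n}/n^\alpha$ has a nondegenerate limit ([12], Chapter 3). A variable of class $\mathcal B_2$ has variance at most twice its mean, so $M_{1n}$ is not of this class for large $n$.

(ii) We do not determine the widest zero-free sector for singletons when $\alpha>1/3$, except at $\alpha=1/2$ and $\alpha=2/3$. Nor do we decide whether the counts for $\{m,m+1,\dots\}$, $m\ge3$, are always of class $\mathcal B_2$ when $\alpha\le1/2$. Theorem 3.2 concerns a fixed interval and finite samples, and makes no assertion about the limit laws in [10].

## 4 Proofs

### 4.1 Reduction to $V_r$

We use a classical fact of Hermite–Poulain type.

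**Lemma 4.1.** *Let $\Omega$ be $\mathbb C\setminus\mathbb R$ or $\{\operatorname{Re}x>0\}$. If the polynomials $f$ and $g$ have no zero in $\Omega$, then $g(D)f$ has no zero in $\Omega$ or vanishes identically.*

**Proof of Theorem 2.1.** Given $K_n=k$, list the block sizes in uniformly random order. By (1.1), the list $(n_1,\dots,n_k)$ has probability proportional to $\prod_i q_{n_i}$. Hence, with $A(w)=\sum_{j\notin I}q_jw^j$ and $B(w)=\sum_{j\in I}q_jw^j$,
$$
\mathbb E(z^{S_n^I}\mid K_n=k)\ \propto\ [w^n]\big(A(w)+zB(w)\big)^k.\tag{4.1}
$$
For $I=\{1\}$ the right side equals
$$[w^r](q_1z+b(w))^k=\sum_{\ell\le k} v_{r\ell}\,\frac{k!}{(k-\ell)!}\,(q_1z)^{k-\ell},$$
which is (2.2). At $z=k/(q_1x)$ this is $(k/x)^k[w^r](1+xb(w)/k)^k$, and the last coefficient tends to $V_r(x)$ locally uniformly as $k\to\infty$. Hurwitz's theorem gives the first implication. The converse follows from (2.2) and Lemma 4.1. $\square$

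From now on the weights are (3.1), and we write
$$a=1-\alpha,\qquad \beta(w)=Q(w)/w=\alpha+b(w).$$
Theorem 3.1 is proved in the next three subsections. Its part (iii) contains the "only if" statements of (i) and (ii).

### 4.2 Real zeros for $\alpha\le1/3$ and $\alpha=1/2$

By Theorem 2.1 it suffices to show that each $V_r$ has only real zeros.

First let $\alpha=1/2$. Then $u=2b$ satisfies $u=w(1+u)^2/4$, and Lagrange inversion gives
$$[w^r]u^\ell=4^{-r}\,\frac{\ell}{r}\binom{2r}{r-\ell}.$$
So $V_r(z)$ is a constant multiple of $zL_{r-1}^{(r+1)}(-z/2)$, where $L$ is the Laguerre polynomial. Its zeros are real.

Now let $\alpha\le1/3$. We write $V_r(-y)$ as the imaginary part of a contour integral and use as contour the locus of all its saddle points. This will determine the sign of $V_r(-y)$ exactly at $r$ values of $y$.

Put $1-w=e^{-\sigma}$, and continue $\beta$ as
$$\beta=\frac{1-e^{-\alpha\sigma}}{1-e^{-\sigma}}\qquad\text{on}\qquad\Sigma=\{0\le\operatorname{Im}\sigma\le\pi/a\}\setminus\{0\}.$$
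The substrip $0<\operatorname{Im}\sigma<\pi$ is the upper half of the $w$-plane. The line $\operatorname{Im}\sigma=\pi$ is the upper edge of the cut $(1,\infty)$, and the rest of $\Sigma$ lies on a second sheet. Since $\pi/a\le3\pi/2$, we have $w\ne0$ on $\Sigma$, and the principal branch of $\log w$ is continuous there.

As $\operatorname{Re}\sigma\to-\infty$ we have $|w|\to\infty$ and $\beta\to0$. As $\operatorname{Re}\sigma\to+\infty$ both $w$ and $\beta$ tend to $1$. At both ends $\mathrm d\beta/\mathrm d\sigma$ decays exponentially, uniformly across the strip. Define
$$
\phi=-w\frac{\mathrm d\beta}{\mathrm dw}=\beta-\alpha e^{a\sigma}.\tag{4.2}
$$

**Lemma 4.2.** *Let $0<\alpha\le1/3$. There is a continuous path $\sigma(t)$, $0<t<\infty$, in $\Sigma$, smooth except at finitely many points, with these properties:*

*(a) $\phi(\sigma(t))=t$;*

*(b) $\sigma(t)$ is real for small $t$ and tends to $-\infty$ as $t\downarrow0$, while $\operatorname{Re}\sigma(t)\to+\infty$ as $t\to\infty$;*

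*(c) $\operatorname{Re}\frac{\mathrm d}{\mathrm dt}\beta(\sigma(t))>0$ off the exceptional points.*

Fix $y>0$ and put $\Psi=-y\beta-r\log w$. Cauchy's formula and an integration by parts give
$$
e^{-\alpha y}V_r(-y)=\frac1{2\pi i}\oint e^{-y\beta}w^{-r-1}\,\mathrm dw=-\frac{y}{2\pi i r}\oint e^{-y\beta}w^{-r}\,\mathrm d\beta.
$$
Collapse the contour onto the two edges of the cut. The two integrands are complex conjugates, so
$$
e^{-\alpha y}V_r(-y)=\frac{y}{\pi r}\operatorname{Im}T(y),\qquad T(y)=\int_{-\infty+i\pi}^{+\infty+i\pi}e^{\Psi}\,\frac{\mathrm d\beta}{\mathrm d\sigma}\,\mathrm d\sigma.\tag{4.3}
$$
Let $U$ be a primitive of $e^\Psi\mathrm d\beta$ on the simply connected set $\Sigma$. It has limits $U_\pm$ as $\operatorname{Re}\sigma\to\pm\infty$, and $T(y)=U_+-U_-$.

Regard all these functions as functions of $t$ along the path of Lemma 4.2, with primes denoting $t$-derivatives. By (4.2) and (a),
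$$\Psi'=h\beta',\qquad h(t)=r/t-y.$$
The factor $h$ is real and decreasing, and it vanishes at $t_0=r/y$. We claim that
$$
\operatorname{Re}\big(e^{-\Psi(t_0)}\,T(y)\big)>0.\tag{4.4}
$$

For a constant $C$, set
$$J=e^{-\Psi}(U-C),\qquad \mathcal E=2\operatorname{Re}J-h|J|^2.$$
Then $J'=(1-hJ)\beta'$, and therefore
$$
\mathcal E'=2|1-hJ|^2\operatorname{Re}\beta'+\frac r{t^2}|J|^2>0\tag{4.5}
$$
off the exceptional points. The inequality is strict because $J$ and $1-hJ$ cannot vanish together. (The identity is in the spirit of Hille's Green's transform [7].) Thus $\mathcal E$ is strictly increasing for every $C$.

If $C=U(t_1)$, then $\mathcal E(t_1)=0$. So $\mathcal E$ is negative before $t_1$ and positive after it. Letting $t_1\downarrow0$ shows that $\mathcal E\ge0$ everywhere when $C=U_-$, and strict monotonicity improves this to $\mathcal E>0$. Letting $t_1\to\infty$ shows likewise that $\mathcal E<0$ when $C=U_+$. Since $\mathcal E(t_0)=2\operatorname{Re}J(t_0)$, both
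$$e^{-\Psi(t_0)}(U(t_0)-U_-)\quad\text{and}\quad e^{-\Psi(t_0)}(U_+-U(t_0))$$
have positive real part. Adding them proves (4.4).

Now let $y$ vary, and consider the phase
$$\Theta(y)=\big(-y\operatorname{Im}\beta-r\arg w\big)\big|_{t=r/y}=\operatorname{Im}\Psi(t_0).$$
It is continuous. By (b), it tends to $0$ as $y\downarrow0$ and equals $-r\pi$ for large $y$. Choose $0<y_1<\dots<y_r$ with $\Theta(y_j)=-(j-\frac12)\pi$.

At $y_j$ we have $e^{i\Theta}=(-1)^ji$, so (4.3) and (4.4) give
$$(-1)^jV_r(-y_j)>0,\qquad 1\le j\le r.$$
Hence $V_r$ has $r-1$ distinct negative zeros. It also vanishes at $0$ and has degree $r$, so all its zeros are real.

### 4.3 Zeros in the left half-plane for $\alpha\le2/3$

The function $B(w)=wb(w)=Q(w)-\alpha w$ satisfies $(1-w)B'+\alpha B=\alpha aw$. Multiply by $B^{\ell-1}/(\ell-1)!$ and take the coefficient of $w^{r+\ell}$. This gives
$$
(r+\ell+1)v_{r+1,\ell}=(r+a\ell)v_{r\ell}+\alpha a\,v_{r,\ell-1},\tag{4.6}
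$$
where $v_{r\ell}=0$ outside $1\le\ell\le r$. Put $W_r(z)=\sum_\ell(r+\ell)!\,v_{r\ell}(z/\alpha)^\ell$. Then $W_1(z)=az$, and (4.6) becomes
$$
W_{r+1}=\big(r+a(r+1)z\big)W_r+az(1+z)W_r'.\tag{4.7}
$$

We show by induction that, for $a\ge1/3$, all zeros of $W_r$ lie in the disc $|1+z|\le1$. Suppose that its zeros $z_1,\dots,z_r$ do, and let $|1+z|>1$. Then
$$\operatorname{Re}\frac1z>-\frac12,\qquad \operatorname{Re}\frac{1+z}{z-z_i}=\operatorname{Re}\Big(1-\frac{1+z_i}{1+z}\Big)^{-1}>\frac12.$$
It follows that
$$
\operatorname{Re}\frac{W_{r+1}(z)}{azW_r(z)}=\operatorname{Re}\Big(\frac r{az}+r+1+\sum_{i=1}^r\frac{1+z}{z-z_i}\Big)>\frac r2\Big(3-\frac1a\Big)+1>0.
$$
So $W_{r+1}(z)\ne0$, which completes the induction.

The polynomial $W_r^*(x)=x^rW_r(\alpha/x)=\sum_\ell(r+\ell)!\,v_{r\ell}x^{r-\ell}$ therefore has no zero with $\operatorname{Re}x>0$. Moreover,
$$W_r^*(D)x^{2r}=(2r)!\,x^rV_r(x).$$
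By Lemma 4.1, $V_r$ has no zero in $\mathcal S(\pi/2)$. Theorem 2.1 now gives the "if" part of Theorem 3.1(ii).

### 4.4 Zeros in wider sectors

Let $g_\alpha$ be the Mittag-Leffler density. By its series expansion ([12], Chapter 0),
$$H(x):=\alpha xg_\alpha(x)=\frac1\pi\sum_{j\ge1}\frac{(-1)^{j+1}}{j!}\Gamma(1+j\alpha)\sin(\pi j\alpha)\,x^j$$
is entire. It is positive on $(0,\infty)$. The asymptotics of the positive stable density at the origin ([16], Section 2.5) give
$$
\log H(x)\sim-a\alpha^{\alpha/a}x^{1/a},\qquad x\to+\infty.\tag{4.8}
$$
Part (b) of the next lemma is a special case of the known asymptotics of Wright functions (see [8]). We include a short proof.

**Lemma 4.3.** *(a) As $r\to\infty$, $r\,e^{-axr^\alpha}V_r(xr^\alpha)\to H(x)$ locally uniformly in $\mathbb C$. Also $\log|H(x)|\le C(1+|x|^{1/a})$ for a constant $C$.*

*(b) If $\alpha>1/3$ and $\frac32\pi a<\psi<\pi$, then*
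$$\lim_{t\to\infty}t^{1/\alpha}|H(te^{i\psi})|=\pi^{-1}\Gamma(1+1/\alpha)\,|\sin(\pi/\alpha)|.$$

**Lemma 4.4.** *Let $f_j$ be holomorphic and zero-free in $\mathcal S(\vartheta)$ and positive on $(0,\infty)$, and let $c_j>0$. Suppose that the functions $c_j^{-1}\log|f_j|$ are locally uniformly bounded above and converge to a finite limit at each point of $(0,\infty)$. Then $c_j^{-1}\log f_j$ converges locally uniformly in $\mathcal S(\vartheta)$.*

Suppose that Theorem 3.1(iii) fails for some $\alpha$ and $\vartheta$ as stated there. By Theorem 2.1, no $V_r$ has a zero in $\mathcal S(\vartheta)$. By Lemma 4.3(a) and Hurwitz's theorem, neither has $H$.

Apply Lemma 4.4 to $x\mapsto H(tx)$, with normalisation $t^{1/a}$ and $t\to\infty$. By (4.8) and the identity theorem,
$$t^{-1/a}\log|H(te^{i\psi})|\longrightarrow-a\alpha^{\alpha/a}\cos(\psi/a),\qquad|\psi|<\vartheta.$$
Choose $\psi$ with $\frac32\pi a<\psi<\min(\vartheta,\frac52\pi a)$. The limit is then strictly negative, so $H$ decays faster than any power along this ray.

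Our assumptions give $1<1/\alpha<3$ and $1/\alpha\ne2$, so $\sin(\pi/\alpha)\ne0$. This contradicts Lemma 4.3(b) and completes the proof of Theorem 3.1. $\square$

### 4.5 Other intervals

**Proof of Theorem 3.2.** Suppose first that $I=\{i,\dots,j\}$ with $2\le i\le j<\infty$. Take $k=2$ and $n=i+j$. One block has its size in $I$ exactly when the other does, and both cases have positive probability. So $S_n^I$ has support $\{0,2\}$ and is not of class $\mathcal B_1$.

By complementation, it remains to treat $I=\{m,m+1,\dots\}$ with $m\ge3$. Let $A$ and $B$ be as in (4.1), so that $A$ is a polynomial and $B=Q-A$. Suppose that none of the polynomials (4.1) has a zero in $\mathcal S(\vartheta)$, where $\vartheta>\pi a$.

*Step 1: a limit as $k\to\infty$.* Fix $\gamma>1$ and $z>0$. Consider the probability law on $\mathbb N$ whose weights are proportional to the terms of the series $A(w)+zB(w)$. Its mean increases from $1$ to $\infty$ as $w$ runs through $(0,1)$. The mean equals $\gamma$ at a unique point $w(z)$, which is smooth in $z$ and is characterised by
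$$
z(wB'-\gamma B)=\gamma A-wA'.\tag{4.9}
$$
Gnedenko's local limit theorem ([5], Section 49), applied to this law, gives
$$
\frac1k\log\,[w^{\lfloor\gamma k\rfloor}](A+zB)^k\longrightarrow\Lambda(z):=\big(\log(A+zB)-\gamma\log w\big)\big|_{w=w(z)}.
$$
Because $w(z)$ is a stationary point, $\Lambda'(z)=B/(A+zB)$, evaluated at $w(z)$.

For complex $z$ the polynomials (4.1) are bounded by $\max(1,|z|)^k$. By Lemma 4.4, $\Lambda$ extends holomorphically to $\mathcal S(\vartheta)$, for every $\gamma>1$.

*Step 2: a branch point inside the sector.* Let $\mu_1$ and $\mu_2$ be the mean and variance of the law $(q_j/A(1))_{j<m}$. Since $m\ge3$, we have $\mu_1>1$ and $\mu_2>0$. Take
$$\gamma=\mu_1+\varepsilon\mu_2,\qquad w=1-\varepsilon e^\tau,$$
and read $(1-w)^\alpha$ as $\varepsilon^\alpha e^{\alpha\tau}$. As $\varepsilon\downarrow0$, locally uniformly in $\tau\in\mathbb C$,
$$
\gamma A-wA'=A(1)\mu_2\varepsilon(1+e^\tau)+O(\varepsilon^2),\qquad wB'-\gamma B=\alpha\varepsilon^{-a}e^{-a\tau}+O(1),
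$$
$$
A(1)B/A=B(1)-\varepsilon^\alpha e^{\alpha\tau}+O(\varepsilon).
$$
Define
$$Z_\varepsilon(\tau)=\frac{\gamma A-wA'}{wB'-\gamma B},\qquad L_\varepsilon(\tau)=\frac B{A+Z_\varepsilon B}.$$
The expansions show that, locally uniformly,
$$
\frac{\alpha Z_\varepsilon(\tau)}{A(1)\mu_2\varepsilon^{1+a}}\to X(\tau):=e^{a\tau}(1+e^\tau),\qquad\frac{B(1)-A(1)L_\varepsilon(\tau)}{\varepsilon^\alpha}\to e^{\alpha\tau}.\tag{4.10}
$$

Let $c=a/(1+a)$, and consider the segment $\tau=\log c+i\psi$, $0\le\psi\le\pi$. On it $X\ne0$, and
$$\frac{\partial\arg X}{\partial\psi}=a+\operatorname{Re}\frac{ce^{i\psi}}{1+ce^{i\psi}}\ge a-\frac c{1-c}=0.$$
So $\arg X$ increases from $0$ to $\pi a$. At the upper end of the segment, $X'$ vanishes.

Choose a bounded convex open neighbourhood $\Omega$ of the segment with $X(\overline\Omega)\subset\mathcal S(\vartheta)$. For small $\varepsilon$, $Z_\varepsilon$ maps $\Omega$ into $\mathcal S(\vartheta)$. By (4.9), $L_\varepsilon=\Lambda'\circ Z_\varepsilon$ on $\Omega\cap\mathbb R$, and hence on all of $\Omega$. Thus every zero of $Z_\varepsilon'$ in $\Omega$ is a zero of $L_\varepsilon'$.

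By (4.10) and Hurwitz's theorem, however, for small $\varepsilon$ the function $Z_\varepsilon'$ has a zero in $\Omega$, while $L_\varepsilon'$ has none. This is a contradiction. $\square$

**Proof of Corollary 3.1.** By Theorem 3.1(ii), $M_{1n}-\mu$ is conditionally a sum of independent centred variables bounded by $2$. Their third absolute moments add up to at most $2s^2$. The Berry–Esseen inequality for independent summands holds with constant $0.56$ [14], which gives (3.2). The tail bound is Bernstein's inequality.

For $k=\lfloor xn^\alpha\rfloor$, the conditional law of $(M_{1n}-\alpha k)/\sqrt k$ converges to a nondegenerate normal law ([9], Theorem 3; [10], Appendix). By Fatou's lemma, $\liminf s^2/k>0$, and the stated rate follows. $\square$

**Proof of Corollary 3.2.** Borcea, Brändén and Liggett [2] show that an exchangeable $0$–$1$ vector is strongly Rayleigh exactly when the pgf of its sum has only real zeros. They also show that strongly Rayleigh vectors are negatively associated. Given $K_n=k$, the $\xi_i$ are exchangeable with sum $M_{1n}$, so Theorem 3.1(i) applies. $\square$

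## 5 Appendix: Proofs of Lemmas

**Proof of Lemma 4.1.** By factoring $g$, it suffices to treat $(D-c)f$ with $c\notin\Omega$. We may assume that $f$ is not constant. On $\Omega$, the function $f'/f=\sum_i(x-x_i)^{-1}$ has nonzero imaginary part in the first case and positive real part in the second. In both cases $f'/f\ne c$. $\square$

**Proof of Lemma 4.2.** Put
$$
N=-w\frac{\mathrm d\phi}{\mathrm dw}=\phi+\alpha a\big(e^{(1+a)\sigma}-e^{a\sigma}\big).\tag{5.1}
$$
Where $N\ne0$ we have
$$
\frac{\mathrm d\log w}{\mathrm d\phi}=-\frac1N,\qquad\frac{\mathrm d\beta}{\mathrm d\phi}=\frac\phi N.\tag{5.2}
$$
It is therefore enough to construct a path with the ends described in (b), on which $\phi$ increases from $0$ to $\infty$ and $\operatorname{Re}N>0$ except at finitely many points. We build it from two arcs meeting at $\sigma_*=\log(a/\alpha)+i\pi$. At this point $w=1/a$, and substitution in (4.2) gives $\phi=a$.

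*The arc in the upper half-plane.* Let $\kappa(x)=(x-1)^\alpha/x$ for $x>1$ and $\kappa(x)=0$ otherwise, and let $c_\alpha=\sin(\pi\alpha)/(2\pi)$. Cauchy's formula gives
$$\beta(w)=2c_\alpha\int_1^\infty\frac{\kappa(x)}{x-w}\,\mathrm dx.$$
For $w=Re^{i\psi}$ with $0<\psi<\pi$, substitute $x=Re^s$ to get
$$\operatorname{Im}\beta=c_\alpha\sin\psi\int_{-\infty}^\infty\frac{\kappa(Re^s)}{\cosh s-\cos\psi}\,\mathrm ds.$$
Since $\operatorname{Im}\phi=-R\,\partial_R\operatorname{Im}\beta$, this yields
$$
\operatorname{Im}\phi=-c_\alpha\sin\psi\;G(R,\cos\psi),\qquad G(R,c)=\int_0^\infty\frac{\Delta_R(s)\sinh s}{(\cosh s-c)^2}\,\mathrm ds,\tag{5.3}
$$
where $\Delta_R(s)=\kappa(Re^s)-\kappa(Re^{-s})$. Writing the integral in the variable $x$ shows that $G$ is real analytic for $R>0$ and $c<1$.

Next we find the sign of $\Delta_R$. Put $g(v)=\log\kappa(e^v)$ for $v>0$. Its derivative $g'(v)=\alpha/(1-e^{-v})-1$ is decreasing and strictly convex, and it vanishes at $v=\log(1/a)$. For $u=\log R>0$, the function
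$$s\mapsto g(u+s)-g(u-s),\qquad 0\le s<u,$$
is therefore strictly convex. It starts at $0$ with slope $2g'(u)$ and tends to $+\infty$ as $s\uparrow u$. Also $\Delta_R(s)>0$ for $s\ge u$. We conclude:

- If $R=1/a$, then $\Delta_R>0$ on $(0,\infty)$. So $G(1/a,c)>0$ for all $c<1$.
- If $R>1/a$, then $\Delta_R'(0)<0$. Moreover, there is $s_R>0$ such that $\Delta_R$ is negative on $(0,s_R)$ and positive on $(s_R,\infty)$.

Fix $R>1/a$. The ratio $(\cosh s_R-c)/(\cosh s-c)$ increases with $c$ when $s<s_R$ and decreases when $s>s_R$. Hence $(\cosh s_R-c)^2G(R,c)$ has strictly negative derivative in $c$. Further, $G(R,c)\to-\infty$ as $c\uparrow1$, because the integrand at $c=1$ behaves like a negative multiple of $s^{-2}$ near $0$.

If $G(R,-1)\le0$, put $\psi(R)=\pi$. Otherwise $G(R,\cdot)$ has exactly one zero in $(-1,1)$, at which $\partial_cG<0$, and we let $\psi(R)$ be its arccosine. In either case $G(R,\cos\psi)$ is negative for $0<\psi<\psi(R)$ and positive for $\psi(R)<\psi<\pi$. These strict inequalities imply that $\psi(R)$ is continuous. Since $G(1/a,\cdot)>0$, they also imply that $\psi(R)\to0$ as $R\downarrow1/a$.

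The arc $w=Re^{i\psi(R)}$, $R>1/a$, thus ends at $\sigma_*$, and $\phi$ is real on it. From $\partial_\psi\phi=-iN$ and (5.3), on this arc
$$
\operatorname{Re}N=\begin{cases}-c_\alpha\sin^2\psi\;\partial_cG(R,\cos\psi),&\psi(R)<\pi,\\[2pt]-c_\alpha\,G(R,-1),&\psi(R)=\pi.\end{cases}\tag{5.4}
$$
At $w=-R$ with $R\to\infty$, (4.2) and (5.1) give $\phi\sim aR^{-a}$ and $N\sim a^2R^{-a}$. The formula $N(-R)=-c_\alpha G(R,-1)$ holds for every $R$, so $G(R,-1)<0$ and $\psi(R)=\pi$ for large $R$. Being analytic, $G(\cdot,-1)$ has only finitely many zeros in $[1/a,\infty)$.

Away from these zeros the arc is smooth, and $\operatorname{Re}N>0$ by (5.4). Since $\phi$ is real on the arc, (5.2) gives
$$\mathrm d\log R=-\operatorname{Re}(1/N)\,\mathrm d\phi.$$
So $\phi$ increases strictly from $0$ to $a$ as $R$ decreases from $\infty$ to $1/a$.

*The arc on the second sheet.* Write $\sigma=\log\rho+i\psi$ with $\pi\le\psi<\pi/a$, and put $\zeta^p=e^{p\sigma}$. Then
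$$\phi=\frac{\zeta-a\zeta^a-\alpha\zeta^{1+a}}{\zeta-1},$$
and consequently
$$
\frac{|\zeta-1|^2}{\rho^{1+a}}\operatorname{Im}\phi=\Big(\frac a\rho-\alpha\rho\Big)\sin a\psi-\rho^{-a}\sin\psi+a\sin\alpha\psi+\alpha\sin(1+a)\psi.\tag{5.5}
$$
Here $\sin a\psi>0\ge\sin\psi$. The right side therefore has negative derivative in $\rho$ and runs from $+\infty$ to $-\infty$. It has a unique zero $\rho(\psi)$, which is smooth in $\psi$, and $\rho(\pi)=a/\alpha$ because $\phi(\sigma_*)$ is real.

For fixed $\rho$, the right side of (5.5) tends to $(1+\rho^{-a})\sin(\pi\alpha/a)>0$ as $\psi\uparrow\pi/a$. Hence $\rho(\psi)\to\infty$, and $|\phi|\to\infty$ by (4.2).

A zero of $\phi$ would require $\zeta^\alpha=a+\alpha\zeta$. This is impossible, since $\operatorname{Im}\zeta^\alpha>0\ge\operatorname{Im}\zeta$. So $\phi$ is positive on this arc and tends to $+\infty$.

Finally, $a\ge2/3$ implies
$$\frac{3\pi}2\le(1+a)\psi\le\frac{5\pi}2,\qquad\frac\pi2\le a\psi\le\pi.$$
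The bound $(1+a)\psi\le5\pi/2$ is the step that fails for $\alpha$ just above $1/3$. By (5.1), $\operatorname{Re}N\ge\phi>0$. In particular $\mathrm d\phi/\mathrm d\sigma=-N/(\zeta-1)\ne0$. The real function $\phi$ thus has nonvanishing derivative along the arc, and it increases from $a$ to $\infty$.

Joining the two arcs and parametrising by $t=\phi$ proves the lemma. $\square$

**Proof of Lemma 4.3.** (a) We have $e^{-az}V_r(z)=[w^r]e^{z(\beta-1)}$. On the upper and lower edges of the cut, with $p=1-1/w$,
$$\beta_\pm-1=-p-e^{\mp i\pi\alpha}p^\alpha(1-p)^a.$$
Collapse Cauchy's contour onto the cut and substitute $w=e^{s/r}$ to obtain
$$
r\,e^{-axr^\alpha}V_r(xr^\alpha)=\frac1{2\pi i}\int_0^\infty e^{-s}\big(e^{xr^\alpha(\beta_+-1)}-e^{xr^\alpha(\beta_--1)}\big)\,\mathrm ds.
$$
Since $p\le\min(1,s/r)$, we have $r^\alpha|\beta_\pm-1|\le2s^\alpha$. Also $r^\alpha(\beta_\pm-1)\to-e^{\mp i\pi\alpha}s^\alpha$. By dominated convergence, the integral tends locally uniformly to
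$$
\frac{F(xe^{-i\pi\alpha})-F(xe^{i\pi\alpha})}{2\pi i},\qquad\text{where}\quad F(x)=\int_0^\infty e^{-s-xs^\alpha}\,\mathrm ds.\tag{5.6}
$$
Expanding in powers of $x$ identifies (5.6) with $H(x)$. The growth bound follows from $|x|s^\alpha\le s/2+C|x|^{1/a}$.

(b) Let $|\gamma|<\pi(1+\alpha)/2$. Choose $\delta$ with $|\delta|<\pi/2$ and $|\gamma+\alpha\delta|<\pi/2$. Rotate the integral defining $F(te^{i\gamma})$ to the ray $\arg s=\delta$, and rescale $s$ by $t^{-1/\alpha}$. Dominated convergence gives
$$t^{1/\alpha}F(te^{i\gamma})\longrightarrow\Gamma(1+1/\alpha)\,e^{-i\gamma/\alpha}.$$
Under the assumptions of (b), both $\gamma=\psi-\pi\alpha$ and $\gamma=\psi+\pi\alpha-2\pi$ lie in the permitted range. Inserting them in (5.6), we find
$$2\pi i\,t^{1/\alpha}H(te^{i\psi})\longrightarrow\Gamma(1+1/\alpha)\,e^{-i\psi/\alpha}\big(e^{2\pi i/\alpha}-1\big).$$
Taking absolute values proves (b). $\square$

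**Proof of Lemma 4.4.** Use the branch of $\log f_j$ that is real on $(0,\infty)$. The real parts of $c_j^{-1}\log f_j$ are locally bounded above, and the values at $1$ are bounded. By the Borel–Carathéodory inequality the family is locally bounded. Vitali's theorem completes the proof. $\square$

**A check at $r=4$.** With $x=q_2z$ and $c_j=q_{j+1}/q_2$, (2.1) gives
$$24\,V_4(z)/x=x^3+12c_2x^2+(24c_3+12c_2^2)x+24c_4.$$
At $\alpha=1/2$ the cubic is $x^3+6x^2+\frac{21}2x+\frac{21}4$. This equals $\frac3{32}L_3^{(5)}(-4x)$, in agreement with Section 4.2. As $\alpha\uparrow1$ it tends to $(x+\frac43)^3+\frac4{135}$, which has two nonreal zeros. So for $\alpha$ near $1$ and $k$ large, the Bernoulli representation already fails at $n=k+4$.
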